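# Asymptotic Normality of Covariate Adjusted Correlation via Least Squares Weights

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof that the covariate adjusted correlation (Cadcor) estimate of Şentürk & Müller is asymptotically normal. Each of its two slope estimates is a weighted average of responses, divided by a sample mean. Three exact identities and a lower bound on the within-bin variances show that the weights can be replaced by independent, identically distributed ones, so that the classical central limit theorem applies. As in the original theorem, the correlation and both means are nonzero, both regressions are linear, and the confounder is bounded, has a density bounded away from zero and is independent of the hidden variables. The rate conditions on the number of bins are unchanged. Beyond this, we need only finite positive variances, bounded conditional error variances and positive Lipschitz distortions with mean one.

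Key words: asymptotic linearity, balancing weights, binning, influence function, multiplicative distortion, varying coefficient model.

Running Title: Cadcor via Least Squares Weights

## 1. Introduction

We are concerned with the correlation $\rho$ of a pair $(X,Y)$ that cannot be observed directly. The data consist of a confounder $U_i$ and the products

$$\tilde X_i=\phi(U_i)X_i,\qquad \tilde Y_i=\psi(U_i)Y_i,\qquad i=1,\ldots,n. \tag{1}$$

The $(U_i,X_i,Y_i)$ are independent copies of $(U,X,Y)$, the variable $U$ is independent of $(X,Y)$, and the unknown positive functions $\phi,\psi$ satisfy $E\phi(U)=E\psi(U)=1$. Şentürk & Müller (2005a) give an example in which such a distortion turns a sample correlation of $0.49$ into one of $-0.46$. Their Cadcor estimate $r$ corrects for this by averaging regressions fitted within narrow bins of $U$. Their main result, Theorem 1, states that $\sqrt n(r-\rho)$ has a normal limit when $\rho\ne0$.

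The original proof has two stages. First, the regressions for the observed data are compared with those for the hidden data, uniformly over the bins. This uses expansions and uniform laws of large numbers from a companion paper (Şentürk & Müller, 2006). The resulting summands are still dependent, and the second stage applies the martingale central limit theorem of McLeish (1974). That requires a Lindeberg condition and the limit of a quadratic variation with seventeen terms.

Another approach is to estimate the distorting functions by smoothing and divide them out. This was done by Cui *et al.* (2009) and Delaigle *et al.* (2016) for regression, and by Zhang *et al.* (2014) for correlation. It leads to different estimates, and we know of no proof for $r$ other than the original one.

Our proof avoids both stages. We write the numerator of a slope estimate as $n^{-1}\sum_iw_i\tilde Y_i$ and show that the weights $w_i$ are close in mean square to $E(X)\{X_i-E(X)\}/\mathrm{var}(X)$. When the squared distance is expanded, the normal equations give the cross term, and a lower bound on the within-bin variances controls the squared norm of the weights. A bound of this kind is needed in any case for $r$ to be defined. The same normal equations also bound the bias. Besides the classical limit theorems for independent, identically distributed variables, the only result we quote is Hoeffding's inequality.

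Several ingredients have precedents. The final delta method step is that of Şentürk & Müller (2005a), and the hidden-data analogues of our weights appear in their martingale. The limit of the weights is a Riesz representer, a standard object in semiparametric theory (Newey, 1994). Hirshberg & Wager (2021) use balance to control bias and convergence of weights to obtain a limit law. Bruns-Smith *et al.* (2023) and Han & Ding (2026) study the balancing weights implicit in regression. That lower bounds for sample covariances need only weak moment conditions is known from Srivastava & Vershynin (2013) and Oliveira (2016). We borrow these ideas, but use no theorem from these papers.

Section 2 defines the estimate and Section 3 states the theorem. The normal case is worked out in Section 4, and the proof is in Section 5. The Appendix contains the conditions, the explicit variance, one lemma and an analysis of the original assumptions.

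## 2. Covariate adjusted correlation via binwise regression

Let $\mu_X,\mu_Y$ and $\sigma_X^2,\sigma_Y^2$ be the means and variances of $X$ and $Y$. Both regressions are assumed to be linear,

$$Y=\gamma_0+\gamma_1X+e_{YX},\qquad X=\eta_0+\eta_1Y+e_{XY}, \tag{2}$$

with $E(e_{YX}|X)=E(e_{XY}|Y)=0$. Then $\gamma_1=\rho\sigma_Y/\sigma_X$ and $\eta_1=\rho\sigma_X/\sigma_Y$, so that $\rho=\mathrm{sign}(\gamma_1)\sqrt{\gamma_1\eta_1}$. Given $U$, the regression of $\tilde Y$ on $\tilde X$ is linear with slope $\gamma_1\psi(U)/\phi(U)$. It is thus a varying coefficient model (Hastie & Tibshirani, 1993), and this observation underlies the following construction of Şentürk & Müller (2005a, b).

Partition the range $[a,b]$ of $U$ into intervals $B_1,\ldots,B_m$ of equal length, where $m=m(n)$ satisfies

$$m/\sqrt n\to\infty,\qquad n/(m\log n)\to\infty. \tag{3}$$

Let $I_j=\{i:U_i\in B_j\}$ have $L_j$ elements, and let $u_j$ be the average of the $U_i$ in $B_j$. For $v=(v_1,\ldots,v_n)$, put

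$$\bar v_j=\frac1{L_j}\sum_{i\in I_j}v_i,\qquad s_j^2(v)=\frac1{L_j}\sum_{i\in I_j}(v_i-\bar v_j)^2,\qquad P_nv=\frac1n\sum_{i=1}^nv_i,\qquad \|v\|^2=P_n(v^2).$$

For an empty bin, set $\bar v_j=s_j^2(v)=0$ and let $u_j$ be the midpoint. In these expressions a random variable stands for the vector of its sample values, and products are taken coordinatewise. A function $g$ of the confounder, written without its argument, means $g(U)$.

Let $\hat\beta_{1j}$ and $\hat\alpha_{1j}$ be the least squares slopes of $\tilde Y$ on $\tilde X$ and of $\tilde X$ on $\tilde Y$ in bin $j$, each fitted with an intercept. Define

$$N_X=\sum_{j=1}^m\frac{L_j}n\hat\beta_{1j}\bar{\tilde X}_j,\qquad N_Y=\sum_{j=1}^m\frac{L_j}n\hat\alpha_{1j}\bar{\tilde Y}_j,\qquad \hat\gamma_1=\frac{N_X}{P_n\tilde X},\qquad \hat\eta_1=\frac{N_Y}{P_n\tilde Y}.$$

The Cadcor estimate is

$$r=\mathrm{sign}(\hat\gamma_1)\sqrt{\max(\hat\gamma_1\hat\eta_1,0)}.$$

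Any of these quantities may be given an arbitrary value when it is undefined.

The original theorem is stated on events $E_n$ on which all the slopes exist. Fix $0<\varrho_x<\sigma_X^2$ and $0<\varrho_y<\sigma_Y^2$. Then $E_n$ is the event that, for every $j$, we have $L_j>1$ and each of $s_j^2(X)$, $s_j^2(\tilde X)$, $s_j^2(Y)$, $s_j^2(\tilde Y)$ exceeds

$$\kappa=\tfrac12\min\{\varrho_x,\ \varrho_x\min_k\phi^2(u_k),\ \varrho_y,\ \varrho_y\min_k\psi^2(u_k)\}.$$

## 3. Linear expansion and asymptotic distribution

With $x=(X-\mu_X)/\sigma_X$ and $y=(Y-\mu_Y)/\sigma_Y$, let

$$\xi=\frac{\psi}{2}\,x(y-\rho x)+\frac{\phi}{2}\,y(x-\rho y)+\frac\rho2(\psi-\phi)\left(\frac X{\mu_X}-\frac Y{\mu_Y}\right). \tag{4}$$

**Theorem 1.** *Assume conditions (A1)–(A4) of Appendix A, the rates (3), and $\rho\neq0$. Then $P(E_n)\to1$, $E\xi=0$, $\sigma_r^2=E\xi^2<\infty$, and*

$$\sqrt n(r-\rho)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_p(1)\xrightarrow{\mathcal D}\mathbb N(0,\sigma_r^2).$$

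*The convergence also holds conditionally on $E_n$.*

**Remark 1:** This contains Theorem 1 of Şentürk & Müller (2005a). The estimate, the events and the rates are the same. Their conditions (C1)–(C6) imply (A1)–(A4), as shown in Appendix A. Under their conditions, $\sigma_r^2$ agrees with their formula once a misprint is corrected; see Appendix B. Their second theorem, on estimating $\sigma_r^2$, is not treated here.

**Remark 2:** There is a reason to work under the weaker conditions. The original ones require that $X$ and $Y$ be bounded and that each error in (2) be independent of its regressor. For $\rho\ne0$, these two requirements together force $|\rho|=1$ (Appendix D). Conditions (A1)–(A4) impose neither. They allow, for example, normal pairs with nonzero means and correlated pairs of zero-one variables.

**Remark 3:** Without distortion, (4) becomes $xy-\rho(x^2+y^2)/2$, the influence function of the ordinary sample correlation (Devlin *et al.*, 1975).

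## 4. Application to normal variables

Let $(X,Y)$ be bivariate normal with nonzero means and $\rho\neq0$, and put $D=X/\mu_X-Y/\mu_Y$. The variables $x(y-\rho x)$ and $y(x-\rho y)$ each have variance $1-\rho^2$. Their covariance is $(1-\rho^2)(1-2\rho^2)$, because $E(x^2y^2)=1+2\rho^2$ and $E(x^3y)=E(xy^3)=3\rho$. Both are uncorrelated with $D$, which is a linear form in $(x,y)$. Hence

$$\sigma_r^2=(1-\rho^2)^2E(\psi\phi)+\tfrac14E\{(\psi-\phi)^2\}\{1-\rho^2+\rho^2\mathrm{var}(D)\}.$$

The simulation design of Şentürk & Müller (2005a, Section 5.2) is of this type, with $\rho=0.5$, $E(\psi\phi)\approx0.8941$, $E\{(\psi-\phi)^2\}\approx0.4314$ and $\mathrm{var}(D)\approx0.0617$. Thus $\sigma_r^2\approx0.585$. For $n=100,400,1600$, this gives 95% intervals of lengths $0.30$, $0.15$ and $0.075$. The mean lengths they report, based on estimated variances, are $0.44$, $0.16$ and $0.08$.

## 5. Proof of the main result

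The letter $C$ denotes constants that do not depend on $n$. For $i\in I_j$ and a Lipschitz function $g$ on $[a,b]$, put

$$Z_i=\tilde X_i/\phi(u_j),\qquad g_i^*=g(u_j).$$

Since $|U_i-u_j|\le(b-a)/m$, and $\phi$ is Lipschitz and bounded away from zero,

$$|Z_i-X_i|\le C|X_i|/m,\qquad |g(U_i)-g_i^*|\le C/m. \tag{5}$$

Lemma 1 in Appendix C, a direct application of Hoeffding's inequality, states that

$$P\{\min_js_j^2(Z)>t\}\to1\qquad\text{for every }0<t<\sigma_X^2. \tag{6}$$

*Proof of Theorem 1.* We have $s_j^2(\tilde X)=\phi^2(u_j)s_j^2(Z)$, and a positive variance requires $L_j>1$. Therefore (6), its special case $\phi\equiv1$, and their counterparts for $Y$ give $P(E_n)\to1$. Identities that hold on $E_n$ may thus be used in $O_p$ and $o_p$ statements, and conditioning on $E_n$ does not change a limit law.

*Step 1: The weights.* For $i\in I_j$, let

$$w_i=\bar Z_j(Z_i-\bar Z_j)/s_j^2(Z),$$

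with $w_i=0$ if $s_j^2(Z)=0$. The weights do not change when $Z$ is replaced by $\tilde X$, so the formula for a least squares slope gives $N_X=P_n(w\tilde Y)$ on $E_n$. On this event we also have

$$\sum_{i\in I_j}w_i=0,\qquad \sum_{i\in I_j}(w_i-1)Z_i=0,\qquad \sum_{i\in I_j}w_i^2=\frac{L_j\bar Z_j^2}{s_j^2(Z)}. \tag{7}$$

Let $M$ be the orthogonal projection that replaces each coordinate of a vector by its bin mean. Given the $U_i$, the mean $\bar X_j$ of a nonempty bin has expectation $\mu_X$ and variance $\sigma_X^2/L_j$. Hence $E\|MX-\mu_X\|^2\le m\sigma_X^2/n\to0$, and by (5),

$$\|MZ-\mu_X\|\le\|Z-X\|+\|MX-\mu_X\|=o_p(1).$$

The third identity in (7), together with (6), now yields

$$\|w\|^2\le\frac{\|MZ\|^2}{\min_js_j^2(Z)}\le\frac{\mu_X^2}{\sigma_X^2}+o_p(1). \tag{8}$$

Since $g^*$ is constant on bins, the first two identities give, for each Lipschitz $g$,

$$\begin{aligned}P_n(wg)&=P_n\{w(g-g^*)\}=O_p(1/m),\\ P_n\{(w-1)gX\}&=P_n\{(w-1)(gX-g^*Z)\}=O_p(1/m).\end{aligned} \tag{9}$$

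The two bounds follow from the Cauchy–Schwarz inequality, (5), (8) and $\|X\|=O_p(1)$.

*Step 2: The limit of the weights.* Put $h_X=\mu_X(X-\mu_X)/\sigma_X^2$. By the law of large numbers and (9) with $g\equiv1$,

$$\|h_X\|^2\xrightarrow{p}\frac{\mu_X^2}{\sigma_X^2},\qquad P_n(wh_X)=\frac{\mu_X}{\sigma_X^2}P_nX+O_p(1/m)\xrightarrow{p}\frac{\mu_X^2}{\sigma_X^2}.$$

Combining these limits with (8), we obtain

$$0\le\|w-h_X\|^2=\|w\|^2-2P_n(wh_X)+\|h_X\|^2\le o_p(1). \tag{10}$$

*Step 3: Replacing the weights.* Insert $\tilde Y=\gamma_0\psi+\gamma_1\psi X+\psi e_{YX}$ into $N_X=P_n(w\tilde Y)$, and apply (9) with $g=\psi$. This gives

$$N_X=P_n\{\psi(\gamma_1X+h_Xe_{YX})\}+R_n+O_p(1/m),\qquad R_n=P_n\{(w-h_X)\psi e_{YX}\}.$$

Condition on all the pairs $(U_i,X_i)$. This fixes $w$, $h_X$ and $\psi$. By (A2) and (A3), the errors are then independent, with mean zero and bounded variances. The conditional second moment of $\sqrt nR_n$ is therefore at most $C\|w-h_X\|^2$. For $\delta>0$, Chebyshev's inequality, (10) and bounded convergence give

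$$P(\sqrt n|R_n|>\delta)\le E\min\{1,\ C\delta^{-2}\|w-h_X\|^2\}\to0.$$

Since $1/m=o(n^{-1/2})$, we conclude that

$$N_X=P_n\{\psi(\gamma_1X+h_Xe_{YX})\}+o_p(n^{-1/2}). \tag{11}$$

*Step 4: The delta method.* The assumptions are symmetric in $X$ and $Y$, so (11) has a counterpart for $N_Y$, with $h_Y=\mu_Y(Y-\mu_Y)/\sigma_Y^2$. Thus

$$V_n=(N_X,\ P_n\tilde X,\ N_Y,\ P_n\tilde Y)^T=P_nW+o_p(n^{-1/2}),$$

where

$$W=\big(\psi\cdot(\gamma_1X+h_Xe_{YX}),\ \ \phi X,\ \ \phi\cdot(\eta_1Y+h_Ye_{XY}),\ \ \psi Y\big)^T. \tag{12}$$

This vector is square integrable by (A2)–(A4). Its mean is $\theta=(\gamma_1\mu_X,\mu_X,\eta_1\mu_Y,\mu_Y)^T$, which has no zero coordinate, and $V_n-\theta=O_p(n^{-1/2})$.

With probability tending to one, $\hat\gamma_1$ and $\hat\eta_1$ therefore both have the sign of $\rho$. In that case $r=G(V_n)$, where $G(v)=\mathrm{sign}(\rho)\sqrt{v_1v_3/(v_2v_4)}$. At $\theta$, the function $G$ has value $\rho$ and gradient

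$$d=\frac\rho2\left(\frac1{\theta_1},\ -\frac1{\theta_2},\ \frac1{\theta_3},\ -\frac1{\theta_4}\right)^T. \tag{13}$$

We have $d^T\theta=0$. Substituting $e_{YX}=\sigma_Y(y-\rho x)$ and $e_{XY}=\sigma_X(x-\rho y)$ into (12) shows that $d^TW=\xi$. Hence $E\xi=0$, $E\xi^2<\infty$ and $r-\rho=P_n\xi+o_p(n^{-1/2})$. The central limit theorem for independent, identically distributed variables completes the proof. $\square$

## Appendix

### Appendix A: Technical conditions

**(A1)** $U$ takes values in a compact interval $[a,b]$, on which it has a density bounded away from zero.

**(A2)** $U$ is independent of $(X,Y)$. Both $X$ and $Y$ have nonzero means and finite positive variances.

**(A3)** In (2), $E(e_{YX}|X)=E(e_{XY}|Y)=0$, and $E(e_{YX}^2|X)$ and $E(e_{XY}^2|Y)$ are bounded by a constant.

**(A4)** $\phi$ and $\psi$ are positive and Lipschitz on $[a,b]$, with $E\phi(U)=E\psi(U)=1$.

These conditions follow from those of Şentürk & Müller (2005a). Their (C1) includes (A1). Their (C4) is (A4) with two continuous derivatives in place of the Lipschitz condition. Their (C2) requires mutual independence within each of the triples $(e_{YX},U,X)$ and $(e_{XY},U,Y)$, where the errors are centred and have finite variances $\sigma_{YX}^2$ and $\sigma_{XY}^2$. This gives (A3). It also gives the independence in (A2), because $(X,Y)$ is a function of $(X,e_{YX})$. The rest of (A2) follows from (C3), which requires bounded $X,Y$ with nonzero means, and (C5), which requires positive variances. Condition (C6), on joint densities, is not needed.

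### Appendix B: Explicit form of the asymptotic variance

Let $\Sigma=(\sigma_{kl})$ be the covariance matrix of $W$ in (12). Since $\sigma_r^2=d^T\Sigma d$ and $\rho^2=\gamma_1\eta_1$, equation (13) gives

$$\begin{aligned}\sigma_r^2={}&\frac{\eta_1(\sigma_{11}-2\gamma_1\sigma_{12}+\gamma_1^2\sigma_{22})}{4\gamma_1\mu_X^2}+\frac{\gamma_1(\sigma_{33}-2\eta_1\sigma_{34}+\eta_1^2\sigma_{44})}{4\eta_1\mu_Y^2}\\&+\frac{\sigma_{13}-\eta_1\sigma_{14}-\gamma_1\sigma_{23}+\gamma_1\eta_1\sigma_{24}}{2\mu_X\mu_Y}.\end{aligned}$$

Put $H_X=h_Xe_{YX}$ and $H_Y=h_Ye_{XY}$, so that $E(H_X|X)=E(H_Y|Y)=0$. Multiplying out the coordinates of $W$ and using the independence of $U$, we find

$$\begin{aligned}
\sigma_{11}&=\gamma_1^2\{E(\psi^2)E(X^2)-\mu_X^2\}+E(\psi^2)E(H_X^2),\\
\sigma_{12}&=\gamma_1\{E(\psi\phi)E(X^2)-\mu_X^2\},\\
\sigma_{13}&=\gamma_1\eta_1\mathrm{cov}(\tilde X,\tilde Y)+E(\psi\phi)\{\gamma_1E(XH_Y)+\eta_1E(YH_X)+E(H_XH_Y)\},\\
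\sigma_{14}&=\gamma_1\{E(\psi^2)E(XY)-\mu_X\mu_Y\}+E(\psi^2)E(YH_X),\\
\sigma_{22}&=\mathrm{var}(\tilde X),\qquad \sigma_{24}=\mathrm{cov}(\tilde X,\tilde Y).
\end{aligned}$$

Interchanging $(X,\phi,\gamma_1)$ and $(Y,\psi,\eta_1)$ turns $\sigma_{11},\sigma_{12},\sigma_{14},\sigma_{22}$ into $\sigma_{33},\sigma_{34},\sigma_{23},\sigma_{44}$. By the definitions of $h_X$ and $h_Y$,

$$E(YH_X)=\frac{\mu_X}{\sigma_X^2}\mathrm{cov}(X,Ye_{YX}),\qquad E(XH_Y)=\frac{\mu_Y}{\sigma_Y^2}\mathrm{cov}(Y,Xe_{XY}),$$

$$E(H_XH_Y)=\frac{\mu_X\mu_Y}{\sigma_X^2\sigma_Y^2}\{\mathrm{cov}(X,Ye_{YX}e_{XY})-\mu_Y\mathrm{cov}(X,e_{YX}e_{XY})\}.$$

These expectations exist because $X$, $Y$, the two errors, $Xe_{YX}$ and $Ye_{XY}$ are all square integrable.

If the conditional error variances are constant, as under (C2), then $E(H_X^2)=\mu_X^2\sigma_{YX}^2/\sigma_X^2$ and $E(H_Y^2)=\mu_Y^2\sigma_{XY}^2/\sigma_Y^2$. The formulas above then coincide with Appendix B of Şentürk & Müller (2005a), except that their $\sigma_{12}$ has $E\{\psi(U)\psi(U)\}$ in place of $E\{\psi(U)\phi(U)\}$. This is a misprint, and the correct factor appears in their Appendix C.

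### Appendix C: Auxiliary result on within-bin variances

We use the inequality of Hoeffding (1963). An average of $L$ independent variables, each taking values in an interval of length $R$, differs from its expectation by more than $\epsilon$ with probability at most $2\exp(-2L\epsilon^2/R^2)$.

**Lemma 1.** *Under (A1), (A2), (A4) and (3), $P\{\min_js_j^2(Z)>t\}\to1$ for every $0<t<\sigma_X^2$.*

*Proof.* Let $T(z)=\max\{-K,\min(z,K)\}$, with $K$ so large that $\mathrm{var}\{T(X)\}>t$. Since $T$ does not increase distances and $s_j^2(v)=(2L_j^2)^{-1}\sum_{i,k\in I_j}(v_i-v_k)^2$, we have $s_j^2(Z)\ge s_j^2\{T(Z)\}$. The latter is a continuous function of the bin means of $T(Z)$ and $T(Z)^2$. So there is an $\epsilon>0$ such that $s_j^2(Z)>t$ whenever, for both $k=1,2$, the mean of $T(Z)^k$ in bin $j$ is within $2\epsilon$ of $E\{T(X)^k\}$.

Condition on $U_1,\ldots,U_n$, so that the $Z_i$ are independent. The functions $T(z)^k$ are bounded and Lipschitz. By (5), the conditional expectation of $T(Z_i)^k$ is within $C/m$ of $E\{T(X)^k\}$, and $C/m\le\epsilon$ for large $n$. Hoeffding's inequality then gives a constant $c>0$ such that

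$$P\{s_j^2(Z)\le t\mid U_1,\ldots,U_n\}\le4e^{-cL_j}.$$

This also holds, trivially, when $L_j=0$. The count $L_j$ is binomial, and by (A1) its success probability $p_j$ is at least a positive constant times $1/m$. Hence, for some $c'>0$,

$$P\{\min_js_j^2(Z)\le t\}\le4\sum_{j=1}^m\{1-p_j(1-e^{-c})\}^n\le4m\,e^{-c'n/m}.$$

The right side tends to zero because $n/(m\log n)\to\infty$. $\square$

### Appendix D: Analysis of the original conditions (C2) and (C3)

We verify the claim in Remark 2, which is not used in the proof of Theorem 1. It also follows from the characterization of the normal law by Darmois (1953) and Skitovich (1953), but a direct argument is short.

Suppose that $X$ and $Y$ are bounded, that $\rho\ne0$, and that each error in (2) is independent of its regressor. For a bounded variable $V$, put $\ell(V)=\operatorname{ess\,sup}V-\operatorname{ess\,inf}V$. This quantity is additive over independent summands. By (2), $e_{XY}$ equals $(1-\rho^2)X-\eta_1e_{YX}$ up to a constant. Therefore

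$$\begin{aligned}\ell(X)&=|\eta_1|\ell(Y)+\ell(e_{XY})\\&=\{\rho^2\ell(X)+|\eta_1|\ell(e_{YX})\}+\{(1-\rho^2)\ell(X)+|\eta_1|\ell(e_{YX})\}\\&=\ell(X)+2|\eta_1|\ell(e_{YX}).\end{aligned}$$

Since $\eta_1\ne0$, the error $e_{YX}$ is almost surely constant, and so $|\rho|=1$.
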